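# The limits of smoothness for variance-stationary Whittle–Matérn fields on metric graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-stationary Whittle–Matérn fields on metric graphs satisfy the Kirchhoff conditions when the smoothness parameter $\alpha$ exceeds $3/2$. We show that, in general, no further derivative can be gained. Consider a graph with a junction and without vertices of degree two, and fix any bounded range coefficient $\kappa$ that is bounded away from zero. The second derivative of the field then jumps at a junction for all but finitely many $\alpha>5/2$, with exactly one class of exceptions. The exceptional graphs are equilateral, regular or bipartite semiregular, and walk-regular along their edges, and $\kappa$ has a common profile on the edges. For each single $\alpha>5/2$, we construct on every graph a coefficient $\kappa$ that restores all derivatives of order less than $\alpha-1/2$. The construction uses a correlation range of the order of the shortest edge. A lower bound for graphs with a short loop shows that this order cannot be improved in general.

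## 1 Introduction

Gaussian fields on metric graphs are models for quantities, such as traffic speed, that are defined at every point of a network. It is natural to ask that such a model has

(i) a marginal variance that is chosen by the user rather than dictated by the geometry;

(ii) a smoothness that can be raised through a parameter, both along the edges and across the vertices.

The isotropic models of Anderes et al. (2020) and Bolin and Simas (2026) have constant variance but are not differentiable. The Whittle–Matérn fields of Bolin et al. (2024b) have the second property, but their variance changes near vertices.

Bolin et al. (2025) proposed a way to combine the two. They considered the solutions to

$$(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\Gamma, \tag{1}$$

where $\Delta_\Gamma$ is the Kirchhoff–Laplacian and $\mathcal W$ is Gaussian white noise, and chose the function $\tau$ so that $u$ has constant variance. A normalization of this kind was used on Euclidean domains by Daon and Stadler (2018). Proposition 4 of Bolin et al. (2025) shows that these *variance-stationary* fields satisfy the Kirchhoff conditions for $\alpha>3/2$. Their Proposition 3(iii) gives conditions on a general $\tau$ under which $u''$ is continuous, but leaves open whether the normalizing $\tau$ meets them. The subsequent work of Lilleborge et al. (2026) on model (1) fixes $\alpha=2$, where the question does not arise.

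The closest result that we know of is Lemma 7.2 of Borthwick et al. (2022). It states that the diagonal of the heat kernel of $\Delta_\Gamma$ has zero derivative at a vertex about which the graph is symmetric. This gives a sufficient condition for one of the two identities needed below, when $\kappa$ is constant.

In this work we determine how far the regularity result for variance-stationary fields can be extended. We classify all graphs and bounded coefficients $\kappa$ for which $u''$ is continuous for infinitely many $\alpha>5/2$. The answer is a walk-counting condition from algebraic graph theory, which requires no symmetry but forces all edges to have the same length. The classification also covers prescribed non-constant variances that are twice continuously differentiable on the edges. We then show that every graph can be repaired for one given $\alpha$, and find the worst-case order of $\kappa$ that such a repair needs.

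Two ideas are borrowed. We compare coefficients on different edges by the argument that Bennewitz (2001) gave for the local Borg–Marchenko theorem of Simon (1999). The reduction of an equilateral graph to its adjacency matrix goes back to von Below (1985), and appears with potentials in Pankrashkin (2006).

Section 2 introduces the model and states the classification. Section 3 contains the construction and the lower bound, and Section 4 concludes. All proofs are in the appendices.

## 2 Gaussian fields with prescribed variance

### 2.1 Preliminaries

Let $\Gamma$ be a compact connected metric graph, possibly with loops and multiple edges. A *junction* is a vertex $v$ of degree $d_v\ge3$. Throughout, $\Gamma$ has at least one junction. Vertices of degree two do not affect (1), and we assume that they have been removed.

We write $a\in v$ if $a$ is one of the $d_v$ edge ends at $v$. The edge of $a$ has length $\ell_a$, and its opposite end lies at the vertex $v_a$. For a function $f$, let $f_a(t)$ be its value at distance $t\in[0,\ell_a]$ along this edge, and set $\partial_af=f_a'(0)$. We say that $f''$ is continuous at $v$ if $f_a''(0)$ does not depend on $a\in v$.

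Let $\mathcal K^k(\Gamma)$ consist of the functions that are $C^k$ on every closed edge and satisfy, at every vertex $v$,

$$f_a^{(i)}(0)\text{ is independent of }a\in v\quad(i\le k\text{ even}),\qquad \sum_{a\in v}f_a^{(i)}(0)=0\quad(i\le k\text{ odd}).$$

Thus $\mathcal K^1(\Gamma)$ expresses the Kirchhoff conditions. Statements about sample paths refer to suitable modifications.

### 2.2 The model class

**Assumption 1.** We have $\kappa\in L_\infty(\Gamma)$ and $\operatorname{ess\,inf}\kappa>0$. The function $\sigma_0$ is positive and continuous on $\Gamma$, and is $C^2$ on every closed edge.

Put $V=\kappa^2$ and $L=V-\Delta_\Gamma$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $L$, with $\phi_j$ real and orthonormal. For independent standard Gaussian variables $\xi_j$, define

$$w=\sum_j\lambda_j^{-\alpha/2}\xi_j\phi_j,\qquad \sigma^2=g_\alpha=\sum_j\lambda_j^{-\alpha}\phi_j^2,\qquad u=\frac{\sigma_0w}{\sigma}.$$

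Then $u$ solves (1) with $\tau=\sigma/\sigma_0$ and has standard deviation $\sigma_0$. The variance-stationary field is the case of constant $\sigma_0$. If $\kappa$ is constant, then $w\in\mathcal K^k(\Gamma)$ for all $k<\alpha-1/2$ on every graph (Lemma A.2). In that case, any loss of these derivatives in the variance-stationary field is due to the normalization.

### 2.3 Regularity of the field

For $a\in v$, set

$$B_a(\alpha)=\mathbb E[w(v)\,\partial_aw],\qquad D_a(\alpha)=\mathbb E[(\partial_aw)^2],\qquad r_a=\frac{\partial_a\sigma_0}{\sigma_0(v)},\qquad p_a=r_a^2+\frac{(\sigma_0)_a''(0)}{\sigma_0(v)}.$$

**Proposition 1.** *Let Assumption 1 hold and $\alpha>5/2$. Then $u$ is $C^2$ on every closed edge. At a junction $v$, the derivative $u''$ is almost surely continuous if*

$$B_a(\alpha)=r_a\,g_\alpha(v)\ \text{ for all }a\in v,\qquad D_a(\alpha)-p_a\,g_\alpha(v)\ \text{ is independent of }a\in v, \tag{2}$$

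*and is almost surely discontinuous otherwise.*

For constant $\sigma_0$, condition (2) says that the slopes of $w$ at $v$ are independent of $w(v)$ and have equal variances. No smoothness of $\kappa$ is needed. If $\kappa$ jumps inside an edge, then neither $w$ nor $\tau$ is $C^2$ there, but their quotient is.

Let $A$ be the adjacency matrix of $\Gamma$, with multiplicities and with loops counted twice. We call $(\Gamma,\kappa)$ *homogeneous* if the following conditions hold.

**(H1)** Any two ends $a,b$ at the same vertex satisfy $\ell_a=\ell_b$, $d_{v_a}=d_{v_b}$, and $\kappa_a=\kappa_b$ almost everywhere.

**(H2)** For every $n\ge0$, the number $(A^n)_{vv'}$ of walks of length $n$ between the endpoints of an edge $vv'$ is the same for all edges.

By connectedness, (H1) implies that all edges have the same length. It also implies that the pair $(d_v,\kappa_a)$, $a\in v$, is either the same for all ends, or that $\Gamma$ is bipartite and this pair depends only on the class of $v$. For simple regular graphs, (H2) is the 1-walk-regularity of Dalfó et al. (2009).

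The following is our main result.

**Proposition 2.** *Let $\kappa$ and $\sigma_0$ satisfy Assumption 1 and not depend on $\alpha$.*

*(i) Suppose that $(\Gamma,\kappa)$ is homogeneous and that, at every junction, all $\partial_a\sigma_0$ vanish and $\sigma_0''$ is continuous. Then $u''\in C(\Gamma)$ for every $\alpha>5/2$. If $\kappa$ and $\sigma_0$ are also constant, then $u\in\mathcal K^k(\Gamma)$ for every $k<\alpha-1/2$.*

*(ii) In all other cases, there is a junction at which $u''$ is almost surely discontinuous for all but finitely many $\alpha>5/2$.*

*(iii) Suppose that $\sigma_0$ is constant and $(\Gamma,1)$ is not homogeneous, and fix $\alpha>5/2$. Then the constants $\kappa$ for which $u''\in C(\Gamma)$ have no accumulation point in $(0,\infty)$.*

In particular, if two edges of $\Gamma$ have different lengths, then for every $\kappa$ and $\sigma_0$ as in Assumption 1, $u''$ is discontinuous for all sufficiently large $\alpha$.

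### 2.4 Illustrations

Let $\kappa$ and $\sigma_0$ be constant. Equilateral edge-transitive graphs are homogeneous. So are equilateral distance-regular graphs, including strongly regular graphs with no nontrivial automorphism. The equilateral triangular prism is vertex-transitive but not homogeneous, since only some of its edges lie in a triangle. Among graphs with a vertex of degree one, only equilateral stars are homogeneous.

The tadpole graph in the experiments of Bolin et al. (2025) has a tail of length 1 and a loop of length 2. Its eigenfunctions that are even under reflection of the loop correspond to those of the star with three unit edges that are even under exchange of two edges. The odd eigenfunctions have frequencies $n\pi$ on the tadpole and $(n-\frac12)\pi$ on the star. Since $D_a$ is independent of $a$ at the center of the star,

$$D_{\rm loop}-D_{\rm tail}=\sum_{m\ge1}(-1)^m\frac{(m\pi/2)^2}{(\kappa^2+(m\pi/2)^2)^{\alpha}}.$$

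This is a positive mixture of the sums $\sum_{m\ge1}(-1)^mm^2q^{m^2}$, $0<q<1$. These sums are negative, as one sees by differentiating Gauss's identity $1+2\sum_{m\ge1}(-1)^mq^{m^2}=\prod_{n\ge1}\frac{1-q^n}{1+q^n}$. On this graph, $u''$ is therefore discontinuous for every constant $\kappa$ and every $\alpha>5/2$.

## 3 Restoring the smoothness

In this section $\sigma_0$ is constant. The next result shows that the exceptional values in Proposition 2(ii) cannot be dispensed with, since any given $\alpha$ can be made exceptional.

**Proposition 3.** *Fix $\alpha>5/2$. There are constants $R$ and $C$, depending only on $\alpha$ and the combinatorial graph underlying $\Gamma$, with the following property. Let $\ell$ be the shortest edge length and $K\ge R/\ell$. Then there is a positive coefficient $\kappa$, smooth on the edges and equal to $K$ near every vertex, such that*

$$\|\kappa/K-1\|_{L_\infty(\Gamma)}\le Ce^{-K\ell/2}$$

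*and $u\in\mathcal K^k(\Gamma)$ for every $k<\alpha-1/2$.*

The correction is small, but the correlation range $1/K$ must be short compared with every edge. A restriction of this order is unavoidable, even if only a continuous second derivative is required.

**Proposition 4.** *For every $\alpha>5/2$ there is $\delta=\delta(\alpha)\in(0,1)$ with the following property. Let $v$ be a vertex of degree three carrying a loop of length $\ell$, and suppose that the remaining edge at $v$ has length at least $\ell/\delta$. If $\kappa$ satisfies Assumption 1 and $\kappa\le\delta/\ell$ within distance $\ell/\delta$ of $v$, then $u''$ is almost surely discontinuous at $v$.*

Consider, for example, a tadpole graph with a loop of length $\ell$ and a tail of length at least $\ell/\delta$. The infimum of $\|\kappa\|_{L_\infty(\Gamma)}$ over all coefficients giving $u''\in C(\Gamma)$ is then of exact order $1/\ell$, with constants depending only on $\alpha$.

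## 4 Conclusion

For a fixed coefficient $\kappa$, exact control of the variance in model (1) is compatible with arbitrary smoothness across junctions only on homogeneous graphs. On all other graphs, the Kirchhoff regularity of Bolin et al. (2025) is the last order that holds, apart from finitely many values of $\alpha$. One can recover the higher derivatives by letting $\kappa$ depend on $\alpha$, but a single short loop can then force a short range nearby.

These results concern exact normalization, and the jumps can be small when the range is short. It remains open which local configurations other than loops force a lower bound as in Proposition 4.

## Appendix A. Regularity along edges and at vertices

We use Weyl's law $\lambda_j\asymp j^2$ (Bolin et al., 2024a). The letter $C$ denotes a constant that may change between occurrences.

**Lemma A.1.** *We have $|\phi_j^{(i)}|\le C\lambda_j^{i/2}$ almost everywhere for $i=0,1,2$. If $\kappa$ is smooth on the closed edges, this holds for every $i$, with $C$ depending on $i$.*

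*Proof.* The function $E=\lambda_j\phi_j^2+(\phi_j')^2$ satisfies $E'=2V\phi_j\phi_j'$, so $|E'|\le\|V\|_\infty\lambda_j^{-1/2}E$. On each edge, $E$ is therefore bounded by a constant times its mean. Since $\int_\Gamma E\le2\lambda_j$, the cases $i=0,1$ follow. The others follow from $\phi_j''=(V-\lambda_j)\phi_j$. ∎

Suppose that $f_j=O(j^i)$ and $f_j'=O(j^{i+1})$ on an edge, where $i<\alpha-1/2$. The increments of $\sum_j\lambda_j^{-\alpha/2}\xi_jf_j$ over a distance $h$ have variance at most $C\sum_jj^{2i-2\alpha}\min(1,j^2h^2)$, which is bounded by a positive power of $h$. Kolmogorov's criterion thus gives continuous paths. Identities between such series and their integrals hold in mean square, and hence pathwise.

*Proof of Proposition 1.* By the preceding observation, $w$ and $Lw=\sum_j\lambda_j^{1-\alpha/2}\xi_j\phi_j$ are continuous on $\Gamma$. On each closed edge, $w$ is $C^1$, $w'$ is Lipschitz, and $w''=Vw-Lw$ almost everywhere. Also $g_\alpha>0$, because the eigenfunctions span a dense subspace of the domain of $L$. Termwise differentiation gives

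$$\tfrac12g_\alpha''=\mathbb E[(w')^2]+Vg_\alpha-g_{\alpha-1}.$$

It follows that

$$q:=V-\frac{\sigma''}{\sigma}=\frac{g_{\alpha-1}-\mathbb E[(w')^2]}{g_\alpha}+\Big(\frac{\sigma'}{\sigma}\Big)^2$$

is continuous on every closed edge. With $\hat u=w/\sigma$, we obtain

$$u''=(\sigma_0''+\sigma_0q)\,\hat u+2\sigma_0\Big(\frac{\sigma_0'}{\sigma_0}-\frac{\sigma'}{\sigma}\Big)\hat u'-\frac{\sigma_0}{\sigma}Lw. \tag{A.1}$$

The right-hand side is continuous on every closed edge, which proves the first claim.

Let $a\ne b$ be ends at a junction $v$. The vector $(w(v),\partial_aw,\partial_bw)$ is non-degenerate. Indeed, a linear combination with zero variance defines a functional that annihilates every $\phi_j$. This functional is continuous in the graph norm, so it annihilates the domain of $L$. But $f(v)$, $\partial_af$ and $\partial_bf$ can be prescribed freely in this domain, since a third end can absorb the Kirchhoff condition.

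The vector $(\hat u(v),\partial_a\hat u,\partial_b\hat u)$ is an invertible linear image of the previous one. By (A.1), the jump $u_a''(0)-u_b''(0)$ is a linear combination of its entries. The jump is therefore almost surely nonzero unless all three coefficients vanish. As $\partial_a\sigma/\sigma(v)=B_a/g_\alpha(v)$, the coefficients of the slopes vanish exactly under the first condition in (2). Given that condition, the coefficient of $\hat u(v)$ vanishes exactly under the second. ∎

**Lemma A.2.** *Let $\kappa$ be smooth on the edges and constant in a neighborhood of each vertex, and let $k<\alpha-1/2$. Then $w\in\mathcal K^k(\Gamma)$. Suppose also that $\sigma_0$ is constant and that, at every junction $v$,*

$$B_a(\alpha-n)=0\quad(2n+1\le k),\qquad D_a(\alpha-n)\text{ is independent of }a\in v\quad(2n+2\le k).$$

*Then $u\in\mathcal K^k(\Gamma)$.*

*Proof.* Near a vertex $v$,

$$(\phi_j)_a(t)=\phi_j(v)\cos(\omega_jt)+\partial_a\phi_j\,\frac{\sin(\omega_jt)}{\omega_j},\qquad\omega_j^2=\lambda_j-\kappa(v)^2.$$

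Thus $\phi_j\in\mathcal K^k(\Gamma)$. By Lemma A.1, the series for $w$ and $g_\alpha$ can be differentiated $k$ times, so $w\in\mathcal K^k(\Gamma)$.

Square the displayed formula and differentiate at $t=0$. The derivative of $(g_\alpha)_a$ of order $2n+1$ is a combination of $B_a(\alpha),\dots,B_a(\alpha-n)$. The derivative of order $2n+2$ is a term independent of $a$ plus a combination of $D_a(\alpha),\dots,D_a(\alpha-n)$. The coefficients do not depend on $a$. At vertices of degree one, $B_a=D_a=0$.

Hence the Taylor polynomial of $(g_\alpha)_a$ of order $k$ is even and independent of $a\in v$. The same is true for $1/\sigma$, and Leibniz's rule gives $u\in\mathcal K^k(\Gamma)$. ∎

## Appendix B. The Green function at a vertex

Let $G_z$ be the kernel of $(L-z)^{-1}$. For $a\in v$, let $c_a,s_a$ solve $-f''+V_af=zf$ with $c_a(0)=s_a'(0)=1$ and $c_a'(0)=s_a(0)=0$.

On the edge of $a$, the kernel $G_z(x,y)-s_a(x\wedge y)c_a(x\vee y)$ is symmetric and solves the homogeneous equation in each variable. Hence, for $0\le x\le y\le\ell_a$,

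$$G_z(x,y)=\gamma_vc_a(x)c_a(y)+\beta_ac_a(x)s_a(y)+(1+\beta_a)s_a(x)c_a(y)+\eta_as_a(x)s_a(y). \tag{B.1}$$

The coefficients depend on $z$, and

$$\gamma_v=G_z(v,v),\qquad\beta_a=\partial_aG_z(v,\cdot),\qquad\sum_{a\in v}\beta_a=-1.$$

Define the measures

$$\nu_v=\sum_j\phi_j(v)^2\delta_{\lambda_j},\qquad\nu_a^1=\sum_j\phi_j(v)\,\partial_a\phi_j\,\delta_{\lambda_j},\qquad\nu_a^2=\sum_j(\partial_a\phi_j)^2\delta_{\lambda_j}.$$

Integrating $\lambda^{-\alpha}$ against them gives $g_\alpha(v)$, $B_a(\alpha)$ and $D_a(\alpha)$. By Lemma A.1, the eigenfunction expansion of $G_z-G_0$ can be differentiated once in each variable. Doing so at $x=y=0$ yields

$$(\gamma_v,\beta_a,\eta_a)(z)-(\gamma_v,\beta_a,\eta_a)(0)=\int\Big(\frac1{\lambda-z}-\frac1\lambda\Big)\,d(\nu_v,\nu_a^1,\nu_a^2)(\lambda). \tag{B.2}$$

Taking residues, we see that a linear combination of these measures vanishes if and only if the corresponding combination of functions is constant in $z$.

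For $\operatorname{Re}z<\operatorname{ess\,inf}V$, put $m_a(x)=c_a(x)/s_a(x)$ and $m_a=m_a(\ell_a)$. A solution on the edge satisfies $\partial_af=f(v_a)/s_a(\ell_a)-m_af(v)$. Consequently, the matrix $(G_z(v,v'))$ is the inverse of the matrix $Q$ given by

$$(Qf)(v)=\sum_{a\in v}\Big(m_af(v)-\frac{f(v_a)}{s_a(\ell_a)}\Big),\qquad\text{and}\qquad\beta_a=\frac{G_z(v,v_a)}{s_a(\ell_a)}-m_a\gamma_v. \tag{B.3}$$

Write $z=-\mu^2$ with $\operatorname{Re}\mu>0$. We use the standard facts that, for fixed $x>0$, the functions $c_a(x)$ and $s_a(x)$ are entire in $z$ of order at most $1/2$, and that

$$c_a(x)\sim\tfrac12e^{\mu x},\qquad s_a(x)\sim\tfrac1{2\mu}e^{\mu x}$$

as $|z|\to\infty$ in $\operatorname{Re}z\le0$ (Pöschel and Trubowitz, 1987, Chapter 1). Thus $m_a(x)\sim\mu$ and $Q=\mu(\operatorname{diag}(d_v)+o(1))$. Inserting a vertex of degree two when necessary, we obtain for every $x\in\Gamma$

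$$G_z(x,x)\sim\frac1{\deg(x)\mu},\qquad\beta_a=-m_a\gamma_v+O(e^{-\ell_a\operatorname{Re}\mu})\longrightarrow-\frac1{d_v}, \tag{B.4}$$

where interior points have degree two.

For real $\mu$, the number $m_a$ is the minimum of $\int_0^{\ell_a}\big((f')^2+(V_a+\mu^2)f^2\big)$ subject to $f(0)=1$ and $f(\ell_a)=0$. Comparison with the potentials $0$ and $\|V\|_\infty$ gives

$$m_a=\mu+O(1/\mu),\qquad\mu\to+\infty. \tag{B.5}$$

## Appendix C. Proof of Proposition 2

We first prove (ii). Suppose that (2) holds at each junction for infinitely many $\alpha>5/2$. We must derive the hypotheses of (i).

**Step 1** (Passing to the Green function). Fix a junction $v$ of degree $d$. If $\nu$ is a nonzero linear combination of the measures at $v$, then $\int\lambda^{-\alpha}d\nu$ is analytic for $\operatorname{Re}\alpha>3/2$. Its lowest atom dominates as $\alpha\to+\infty$, so it has only finitely many zeros in $[5/2,\infty)$.

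Therefore $\nu_a^1=r_a\nu_v$, and $\nu_a^2-p_a\nu_v$ is independent of $a$. By (B.2) and (B.4),

$$\beta_a=-\frac1d+r_a\gamma_v,\qquad\eta_a-\eta_b=C_{ab}+(p_a-p_b)\gamma_v, \tag{C.1}$$

with constants $C_{ab}$.

**Step 2** (The prescribed variance). Let $\mu\to+\infty$. By (B.4) and (C.1), $(m_a+r_a)\gamma_v-1/d$ is exponentially small. Hence so is $m_a-m_b+r_a-r_b$, and (B.5) gives $r_a=r_b$. Summing the first identity in (C.1) over $a$ shows that $r_a=0$. Thus $\beta_a=-1/d$, and $m_a-m_b$ is exponentially small.

On the diagonal, (B.1) now reads

$$\eta_a=\frac{G_z(x,x)}{s_a(x)^2}-\gamma_vm_a(x)^2-\Big(1-\frac2d\Big)m_a(x). \tag{C.2}$$

Subtract the same identity for $b$, taken at distance $y$. Since $\gamma_v(m_a(x)+m_b(y))+1-2/d\to1$, we get

$$\eta_a-\eta_b+(1+o(1))\big(m_a(x)-m_b(y)\big)=O\big(|\mu|e^{-2\min(x,y)\operatorname{Re}\mu}\big) \tag{C.3}$$

as $|z|\to\infty$ in $\operatorname{Re}z\le0$.

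With $x=\ell_a$, $y=\ell_b$ and real $\mu$, this shows that $\eta_a-\eta_b$ is exponentially small. As $\gamma_v\sim1/(d\mu)$, (C.1) forces $C_{ab}=0$ and $p_a=p_b$. We have obtained the conditions on $\sigma_0$, and also $\eta_a=\eta_b$.

**Step 3** (Condition (H1)). Fix $0<x\le\min(\ell_a,\ell_b)$. By (C.3) with $y=x$, the entire function

$$F(z)=c_a(x)s_b(x)-s_a(x)c_b(x)=s_a(x)s_b(x)\big(m_a(x)-m_b(x)\big)$$

tends to zero along the imaginary axis. Its order is at most $1/2$, so the Phragmén–Lindelöf theorem bounds it in both half-planes. Hence $F\equiv0$.

Take $z=0$ and differentiate $m_a(x)=m_b(x)$ in $x$. This gives $s_a^{-2}=s_b^{-2}$. Both solutions are positive, so $s_a=s_b$, and therefore $V_a=V_b$ almost everywhere on $[0,\min(\ell_a,\ell_b)]$.

By (B.1), $G_z(x,x)$ is then the same along the two ends on this interval. By (B.4), the two points at distance $\min(\ell_a,\ell_b)$ have the same degree. One of them is a vertex, whose degree is not two, so both are vertices. Thus $\ell_a=\ell_b$ and $d_{v_a}=d_{v_b}$, which proves (H1).

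**Step 4** (Condition (H2)). We show that, under (H1), condition (H2) is equivalent to having $\beta_a\equiv-1/d_v$ for all vertices $v$ and all $a\in v$.

Let $\mu$ be real and large. Constancy of the Wronskian shows that $s_a(\ell_a)$ is the same for the two ends of an edge. By (H1), it has a common value $s$ on the whole graph. Also $c_v=c_a(\ell_a)$ is independent of $a\in v$, and

$$\theta=(d_vc_vd_{v'}c_{v'})^{1/2}$$

is the same for all edges $vv'$.

Set $S=\operatorname{diag}\big((d_vc_v/\theta)^{1/2}\big)$. Then $S_{vv}S_{v'v'}=1$ for adjacent vertices, so

$$Q=s^{-1}\big(\operatorname{diag}(d_vc_v)-A\big)=s^{-1}S(\theta I-A)S.$$

Consequently, for every edge $vv'$,

$$G_z(v,v')=s\sum_{n\ge0}\theta^{-n-1}(A^n)_{vv'}. \tag{C.4}$$

By (B.3), $s\beta_a=G_z(v,v_a)-c_v\gamma_v$. Since $\sum_a\beta_a=-1$, all $\beta_a$ at $v$ equal $-1/d_v$ exactly when $G_z(v,v_a)$ is independent of $a\in v$. By symmetry of $G_z$ and connectedness, this holds at all vertices exactly when (C.4) has the same value for all edges.

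The parameter $\theta$ is continuous in $\mu$ and tends to infinity. Equality of these values for all large $\mu$ is therefore equivalent to (H2). Analyticity extends $\beta_a=-1/d_v$ to all $z$, which proves the equivalence.

Step 2 gave $\beta_a=-1/d_v$ at junctions, and this is automatic at vertices of degree one. Thus (H2) holds and (ii) is proved.

**Step 5** (Statement (i)). Assume homogeneity. By Step 4, $\beta_a\equiv-1/d_v$ at every vertex. Applying (B.3) at the opposite end of $a$ gives, for large real $\mu$,

$$c_{v_a}\gamma_{v_a}=G_z(v,v_a)+s/d_{v_a}.$$

Hence $\gamma_{v_a}$ is independent of $a\in v$. Equation (C.2), with $x=\ell_a$, shows that $\eta_a$ is independent of $a$ as well.

By (B.2), $\nu_a^1=0$ and $\nu_a^2$ is independent of $a$. Proposition 1 and Lemma A.2 now give both assertions in (i).

**Step 6** (Statement (iii)). For constant $\kappa$, the eigenfunctions do not depend on $\kappa$, and the eigenvalues are $\kappa^2$ plus those of $-\Delta_\Gamma$. Thus $B_a$ and $D_a-D_b$ are analytic in $\kappa^2>0$.

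If their common zeros, over all junctions, accumulated in $(0,\infty)$, they would vanish identically. Repeated differentiation in $\kappa^2$ would then give (2) with $\alpha+n$ in place of $\alpha$, for every $n\ge0$. This contradicts (ii). ∎

## Appendix D. Proof of Proposition 3

Dilating the graph multiplies $w$ by a constant, so we may take $K=1$ and $\ell\ge R\ge5$. Put $\varepsilon=e^{-\ell/2}$, and let $k$ be the largest integer less than $\alpha-1/2$. All constants below depend only on $\alpha$ and the combinatorial graph.

**Step 1** (The perturbations). Let

$$M_\rho(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi t}(1+\xi^2)^{-\rho}\,d\xi$$

be the Matérn covariance. Define $f_1,\dots,f_k$ by

$$f_{2n+1}(t)=M_{\alpha-n}(2t),\qquad f_{2n+2}(t)=M_{\alpha-n}'(2t).$$

These functions are linearly independent on $(1,2)$. Indeed, $M_{\alpha-n}=(1-\partial^2)^nM_\alpha$. A linear dependence would thus give a nonzero polynomial $\Pi$ of degree less than $k$ such that $\Pi(\partial)M_\alpha$ vanishes on an interval, and by analyticity on $(0,\infty)$. The Fourier transform $\Pi(i\xi)(1+\xi^2)^{-\alpha}$ would then extend holomorphically to a half-plane containing $i$ or $-i$. This is impossible because $\deg\Pi<\alpha$.

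We can therefore choose $h_1,\dots,h_k\in C_c^\infty(1,2)$ with $\int h_if_{i'}=\delta_{ii'}$. Let $\Theta$ be the space of real arrays $(\vartheta_{a,i})$, indexed by ends at junctions and by $1\le i\le k$, such that $\sum_{a\in v}\vartheta_{a,i}=0$ for every $v$ and $i$.

For $\vartheta\in\Theta$, take $V=1+W$, where

$$W_a(t)=\sum_i\vartheta_{a,i}h_i(t),\qquad1\le t\le2,$$

at these ends, and $W=0$ elsewhere. We only consider $\vartheta$ so small that $\|W\|_\infty\le1/4$. Define $\Phi(\vartheta)\in\Theta$ by

$$\Phi_{a,2n+1}=B_a(\alpha-n),\qquad\Phi_{a,2n+2}=D_a(\alpha-n)-\frac1{d_v}\sum_{b\in v}D_b(\alpha-n).$$

By Lemma A.2, it suffices to find a zero of $\Phi$ with $|\vartheta|\le C\varepsilon$.

Every exponent $\rho=\alpha-n$ that occurs exceeds $2$. On the line $z=\frac14+iy$, Cauchy's formula, (B.2) and Fubini's theorem give

$$\big(B_a(\rho),D_a(\rho)\big)=\frac1{2\pi}\int_{\mathbb R}z^{-\rho}\big(\beta_a(z),\eta_a(z)\big)\,dy. \tag{D.1}$$

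Here constants integrate to zero, and the series in (B.2) converge absolutely with sums $O(|z|)$.

**Step 2** (The unperturbed kernel). In this appendix $\mu=\sqrt{1-z}$, so that $\operatorname{Re}\mu\ge\sqrt3/2$. A superscript $0$ refers to $W=0$.

Let $\psi_a(t)=\sinh(\mu(\ell_a-t))/\sinh(\mu\ell_a)$ on the edge of $a$, extended by zero, and put $\psi_v=\sum_{a\in v}\psi_a$. By (B.3),

$$G_z^0(x,x')=G_z^D(x,x')+\sum_{v,v'}\psi_v(x)(Q^{-1})_{vv'}\psi_{v'}(x').$$

Here $G_z^D$ is the edgewise Dirichlet kernel, which equals $s_a(x)\psi_a(x')$ for $x\le x'$ on the edge of $a$. Uniformly in $z$, for $a\in v$,

$$Q^{-1}=\mu^{-1}\big(\operatorname{diag}(1/d_v)+O(\varepsilon)\big),\qquad\partial_a\psi_{v'}=-\mu\big(\delta_{vv'}+O(\varepsilon)\big),\qquad\psi_a(t)=e^{-\mu t}+O(\varepsilon).$$

Fix a junction $v$ of degree $d$. Let $P=G_z^0(v,\cdot)$, and let $P_a$ be the derivative at $v$ of $x\mapsto G_z^0(x,\cdot)\in L_2(\Gamma)$ along $a$. The preceding formulas show that $P$ and $P_a$ are uniformly bounded in $L_2(\Gamma)$, and that

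$$\beta_a^0=-\frac1d+O(\varepsilon),\qquad\eta_a^0=-\Big(1-\frac1d\Big)\mu+O(|\mu|\varepsilon).$$

They also show that, for $b\in v$ and $1\le t\le2$,

$$P=\frac{e^{-\mu t}}{d\mu}+O(\varepsilon),\qquad P_a=\Big(\delta_{ab}-\frac1d\Big)e^{-\mu t}+O(\varepsilon).$$

On the rest of the support of $W$, both functions are $O(\varepsilon)$.

**Step 3** (Solving the equations). The unperturbed resolvent $\mathcal R$ has norm at most $4/3$. The perturbed resolvent is $\mathcal R-\mathcal RT\mathcal R$, where

$$T=W(I+\mathcal RW)^{-1}=W+O(|\vartheta|^2)$$

in operator norm. Therefore $\beta_a=\beta_a^0-\int_\Gamma P\,TP_a$ and $\eta_a=\eta_a^0-\int_\Gamma P_a\,TP_a$. Using $\sum_{b\in v}W_b=0$ on $[1,2]$, we find

$$\beta_a=-\frac1d-\frac1{d\mu}\int_1^2W_ae^{-2\mu t}\,dt+O(\varepsilon+|\vartheta|^2),$$

$$\eta_a=-\Big(1-\frac1d\Big)\mu-\Big(1-\frac2d\Big)\int_1^2W_ae^{-2\mu t}\,dt+O(|\mu|\varepsilon+|\vartheta|^2).$$

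The function $e^{-\mu|t|}/(2\mu)$ is the resolvent kernel on the real line. Hence, for $t>0$,

$$\frac1{2\pi}\int_{\mathbb R}z^{-\rho}\frac{e^{-\mu t}}{\mu}\,dy=2M_\rho(t),\qquad\frac1{2\pi}\int_{\mathbb R}z^{-\rho}e^{-\mu t}\,dy=-2M_\rho'(t).$$

Substitution into (D.1) gives

$$\Phi(\vartheta)=J\vartheta+O(\varepsilon+|\vartheta|^2).$$

Here $J$ multiplies $\vartheta_{a,i}$ by $-2/d_v$ for odd $i$, and by $2(1-2/d_v)$ for even $i$. It is invertible on $\Theta$ because $d_v\ge3$.

The map $\vartheta\mapsto\vartheta-J^{-1}\Phi(\vartheta)$ is continuous by dominated convergence. For a suitable $C$ and sufficiently large $R$, it maps the ball $|\vartheta|\le C\varepsilon$ into itself. Brouwer's theorem gives the required zero. ∎

## Appendix E. Proof of Proposition 4

Rescale so that $\ell=1$. Then $0\le V\le\delta^2$ on the loop and on an initial segment of length $1/\delta$ of the remaining edge. Label the ends of the loop by $1,2$ and the remaining end by $3$. In this proof, $C$ denotes an absolute constant and $\|\cdot\|$ is the mean-square norm.

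Suppose that (2) holds, and put $X_\pm=\partial_1w\pm\partial_2w$. Both variables are orthogonal to $w(v)$, and $X_+=-\partial_3w$. The three slopes have equal variances, so the parallelogram law gives

$$\|X_-\|^2=3\|X_+\|^2. \tag{E.1}$$

We show that this is impossible for small $\delta$.

**Step 1** (An upper bound). For $0\le\lambda\le1$, let $c,s,s'$ denote $c_1(1),s_1(1),s_1'(1)$ at $z=\lambda$. Then $s\ge\sin1>0$. An eigenfunction with eigenvalue $\lambda$ has the same value at both ends of the loop, and hence

$$\partial_1\phi\pm\partial_2\phi=F_\pm(\lambda)\phi(v),\qquad F_+=\frac{2-c-s'}s,\qquad F_-=\frac{s'-c}s.$$

For $V=0$ we have $F_-=0$ and $F_+=2\sqrt\lambda\tan(\sqrt\lambda/2)$, whose derivative is at least $1$. By the Volterra series for $c_1$ and $s_1$, the potential changes $F_\pm$ by $O(\delta^2)$ in $C^1[0,1]$. Moreover $F_+(0)\le0$, since $V\ge0$.

For small $\delta$, the function $F_+$ thus has a zero $\lambda_*\in[0,C\delta^2]$, and on $[0,1]$,

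$$|F_+(\lambda)|\ge\tfrac12|\lambda-\lambda_*|,\qquad|F_-(\lambda)-F_-(\lambda_*)|\le C\delta^2|F_+(\lambda)|. \tag{E.2}$$

Set $\Lambda f=\partial_1f-\partial_2f-F_-(\lambda_*)f(v)$. The Sobolev inequality on the loop gives $|\Lambda f|\le C\|(L+1)f\|_{L_2(\Gamma)}$, so

$$\sum_j(1+\lambda_j)^{-2}(\Lambda\phi_j)^2\le C.$$

We apply this to the terms with $\lambda_j>1$, and (E.2) to the others. Since $X_-$ is orthogonal to $w(v)$,

$$\|X_-\|^2\le\|\Lambda w\|^2=\sum_j\lambda_j^{-\alpha}(\Lambda\phi_j)^2\le C\delta^4\|X_+\|^2+C.$$

Together with (E.1), this gives $\|X_+\|\le C$ for small $\delta$.

**Step 2** (A lower bound). For $t>0$,

$$\int\frac{d\nu_v(\lambda)}{\lambda+t}=G_{-t}(v,v)=\Big(\min_{f\in H^1(\Gamma),\ f(v)=1}\int_\Gamma\big((f')^2+(V+t)f^2\big)\Big)^{-1}.$$

If $t\ge\delta^2$, the first segment of length $t^{-1/2}$ of the third edge contributes at least $\sqrt t\tanh1$ to the minimum. If also $t\le1$, take the test function that equals $1$ on the loop and decreases linearly to zero on this segment. Its energy is at most $4\sqrt t$. Thus

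$$G_{-t}(v,v)\le2t^{-1/2}\quad(t\ge\delta^2),\qquad G_{-t}(v,v)\ge\tfrac14t^{-1/2}\quad(\delta^2\le t\le1).$$

In particular, $\nu_v([0,t])\le4\sqrt t$ for $t\ge\delta^2$.

Let $N=64^2$ and $N\delta^2\le t\le1$. The regions $\lambda\le t/N$ and $\lambda>Nt$ each contribute at most $4(Nt)^{-1/2}$ to $G_{-t}(v,v)$. For the second region, this follows from $(\lambda+t)^{-1}\le2(\lambda+Nt)^{-1}$. Consequently,

$$\nu_v\big((t/N,Nt]\big)\ge\sqrt t/8.$$

Choose $t$ to be a fixed multiple of $\delta^2$ such that $t/N\ge\max(\delta^2,2\lambda_*)$. For small $\delta$ we have $Nt\le1$, and (E.2) gives $|F_+(\lambda)|\ge\lambda/4$ on $(t/N,Nt]$. Therefore

$$\|X_+\|^2\ge\int_{(t/N,Nt]}\lambda^{-\alpha}F_+(\lambda)^2\,d\nu_v(\lambda)\ge\frac{(Nt)^{2-\alpha}\sqrt t}{128}\ge c_\alpha\delta^{5-2\alpha},$$

where $c_\alpha>0$ depends only on $\alpha$. Since $\alpha>5/2$, this contradicts Step 1 once $\delta$ is small enough in terms of $\alpha$. Hence (2) fails, and Proposition 1 completes the proof. ∎
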